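# How Much Housekeeping Does Fairness Need? Maximal EF1 Allocations of Chores with Objective Sizes and Disutilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When indivisible chores are divided among agents with time budgets, the remaining chores go to a paid housekeeper. We ask how much of this paid work is caused by fairness rather than by lack of time. We consider $n$ agents with arbitrary budgets, and chores with objective, additive sizes and disutilities. We show that there is always an EF1 allocation that is *maximal*: no agent has time for any of the housekeeper's chores. Such an allocation can be computed in strongly polynomial time. Consequently, if the total size of the chores is at most the total budget, the housekeeper needs to do at most $n-1$ of them. In every instance, the size and the disutility of her bundle are within $n$ chores of the minimum attainable without fairness. Both bounds are tight, even for EF$k$. For EFX, no such bounds in terms of $n$ are possible.

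## 1 Introduction

Maya, Omar and Ruth share a flat. Each has a few free hours a week, and they agree on how long each chore takes and how unpleasant it is. They run a fair division algorithm and hire a housekeeper for whatever is left. When the bill arrives, Omar notices that they have paid for half an hour of ironing, although Ruth had two hours to spare. Ruth replies that giving her the ironing would have made the division unfair. She may be right about this particular division. But was there another fair division that avoided such waste?

The same question arises in a department that sends surplus marking to paid external examiners. The department wants to treat its staff fairly, but it will find it hard to justify paying for work that they have time to do.

Elkind, Igarashi and Teh [7] introduced a model for such situations, in which chores have sizes and disutilities, agents have budgets, and a housekeeper takes the rest. They limit the housekeeper's share by requiring that she does not envy the agents. However, this requirement treats her much like an additional member of the household. For example, given $m$ identical chores and $n$ agents, each of whom has time for all of them, their EFX algorithm leaves $\lfloor m/(n+1)\rfloor$ chores to the housekeeper. This leads to our question: *how much housekeeping does fairness actually require?*

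### 1.1 Our Contributions

We answer this question in the model of [7], where sizes and disutilities are additive and objective (i.e., the same for everyone), and budgets are arbitrary. In Section 2, we recall the model and explain why the existing techniques do not suffice.

In Section 3, we prove our main result: there is always an allocation that is both EF1 and maximal, meaning that no chore of the housekeeper fits into the remaining budget of any agent. We compute one with $\mathcal O(nm^2\log(n+1))$ arithmetic operations, where $m$ is the number of chores. To our knowledge, even existence was previously known only for EF2 or in special cases. The algorithm charges each agent for her unused time and lowers the charge step by step to zero. Whenever this creates an imbalance, the underloaded agent turns out to have time for the chore that she needs to take over.

Section 4 bounds the housekeeper's bundle. If the total size of the chores is at most the total budget, she receives at most $n-1$ chores. If the spare time is at least $n-1$ times the size of the largest chore, she receives none. In general, deleting at most $n$ chores from her bundle makes it no more expensive than her bundle in any feasible allocation, whether she is paid by size or by disutility. These bounds cannot be improved by weakening EF1 to EF$k$. In contrast, EFX can force her to do nearly a $1-1/n$ fraction of the chores, even when the agents have time for all of them.

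### 1.2 Related Work

Budget constraints were first studied for goods, by Wu et al. [14], with a charity in place of the housekeeper. For objective disutilities, the fairness conditions for chores are the same inequalities as those for goods with identical valuations. Our results therefore hold in that setting too.

For identical valuations, Gan et al. [10] computed $1/2$-EF1 allocations in general, and EF1 allocations for two agents or identical budgets. Barman et al. [2] showed that a densest-first greedy algorithm is EF2, and Elkind et al. [7] analyzed its counterpart for chores, DensestFirst. This algorithm stops only when no further item fits, so its output is maximal. This is the closest predecessor of our main result, and we borrow its use of the density order.

A second line of work repeatedly replaces an agent's bundle by a subset of the unallocated items. Chaudhury et al. [5] used this idea, without budgets, to obtain EFX with fewer than $n$ unallocated goods. Under budgets, it gives the existence of EFX allocations [3, 7], but the bound on unallocated items is lost. Recently, Hu et al. [11] used it to compute EF1 allocations with $\widetilde{\mathcal O}(n^2m^4)$ operations, and Lim and Teh [13] extended the approach to agent-specific sizes. These two algorithms allow subjective valuations of goods, which ours does not, and they can provide constant-factor welfare guarantees. They do not guarantee maximality. In the objective model, our algorithm adds this guarantee and has a smaller running-time bound.

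Whether EF1 forces waste depends on the constraint. Complete EF1 allocations exist under cardinality constraints [4]. Under conflict constraints, maximal EF1 allocations can fail to exist even for identical additive valuations [8, 12].

Our algorithm has three classical ingredients. The charge for unused time is the Lagrangian form of Dantzig's knapsack bound [6]. Moving a job to a least-loaded machine is a standard scheduling step [9]. Merging adjacent groups of agents resembles the pooling of adjacent violators in isotonic regression [1].

## 2 Preliminaries

Write $[z]=\{1,\dots,z\}$. An instance has a set $[n]$ of *agents*, with *budgets* $B_1,\dots,B_n>0$, and a set $C$ of $m\ge1$ *chores*. A chore $c$ has *size* $s(c)>0$, *disutility* $d(c)\ge 0$ and *density* $\rho(c)=d(c)/s(c)$. Both $s$ and $d$ extend additively to sets. For statements about running time, all inputs are rational.

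An *allocation* is a partition $\mathcal A=(A_1,\dots,A_{n+1})$ of $C$, where $A_{n+1}$ belongs to the *housekeeper*. The *slack* of agent $i$ with bundle $X$ is
$$r_i(X)=B_i-s(X).$$
An allocation is *feasible* if $r_i(A_i)\ge0$ for every $i\in[n]$. We only consider feasible allocations.

### 2.1 Fairness and Maximality

**Definition 1 (EF$k$ and EFX [7]).** An allocation is *EF$k$* if, for all $i\in[n+1]$, $j\in[n]$ and $S\subseteq A_i$ with $s(S)\le B_j$, some $S'\subseteq S$ with $|S'|\le k$ satisfies $d(S\setminus S')\le d(A_j)$. It is *EFX* if, for all such $i,j,S$, every $c\in S$ satisfies $d(S\setminus\{c\})\le d(A_j)$.

**Definition 2 (Maximality).** A feasible allocation is *maximal* if $s(c)>r_j(A_j)$ for all $c\in A_{n+1}$ and $j\in[n]$.

There are two obvious ways to look for a maximal EF1 allocation, and both fail. The first is DensestFirst. This algorithm repeatedly selects a remaining agent of minimum disutility and gives her the densest chore that fits, removing her if there is none. Barman et al. [2] showed that it need not be EF1. We will use the following small instance.

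**Example 1.** Two agents have budget $10$. The chores $c_1,\dots,c_4$ have (size, disutility) pairs
$$(2,20),\quad(7,15),\quad(4,8),\quad(4,8).$$
DensestFirst gives $c_1$ to agent 1 and $c_2$ to agent 2. Agent 2 can fit nothing else, so agent 1 receives $c_3$ and $c_4$. Since $d(\{c_3,c_4\})=16>15$, the allocation is not EF1.

In particular, the EF1 guarantee stated for DensestFirst under identical budgets in [7, Section 5.4] does not hold. The argument there omits comparisons with agents who have already been removed.

The second approach is to find an EF1 allocation and then give the agents more work.

**Example 2.** Two agents have budget $6$. There is one long chore of size $6$ and disutility $4$, and there are six short chores of size and disutility $1$. Giving the long chore to agent 1 and five short chores to agent 2 is EF1, but not maximal.

In a maximal allocation, if one agent has the long chore, then the other has all six short ones, which violates EF1. Hence every maximal EF1 allocation gives the long chore to the housekeeper and three short chores to each agent. Reaching it from the first allocation requires *lowering* the disutility of both agents.

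### 2.2 Modeling Assumptions: A Discussion

Like [7], we assume objective sizes and a single budget per agent. Both assumptions matter.

Suppose that sizes depend on the agent, with $S$ in Definition 1 measured by the sizes of $j$. Then the housekeeper may be needed for a constant fraction of the chores, even though the agents could do them all. Take two agents with budget $q$. There are $q$ chores of disutility $1$, of size $1$ for both agents. There are also $q$ chores of disutility $0$, of size $q+1$ for agent 1 and size $1$ for agent 2. If agent 2 has $y$ chores of the first kind, EF$k$ allows at most $y+k$ of them in each of the other two bundles. Thus $y\ge(q-2k)/3$, and at least $y$ chores of the second kind go to the housekeeper.

With three budgeted resources, maximal EF1 allocations need not exist, as one can encode a conflict instance of Hummel and Hetland [12]. Take four agents, each with three units of every resource. There are three light chores of disutility $2$, the $x$-th of which uses three units of resource $x$ and nothing else. There are three heavy chores of disutility $3$, each using one unit of every resource. A bundle is feasible exactly when it does not mix the two kinds, so a maximal allocation gives every chore to an agent. If one agent has all the light chores, some other agent has disutility at most $3<4$. Otherwise, some agent has a single light chore and another has at least two heavy ones. Both cases violate EF1.

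## 3 Computing Maximal EF1 Allocations

We index the agents and chores so that $B_1\le\dots\le B_n$ and $\rho(c_1)\ge\dots\ge\rho(c_m)$. Let $\lambda_t=\rho(c_t)$ for $t\in[m]$, and let $\lambda_{m+1}=0$.

For a *rate* $\lambda\ge0$, an agent $i$ and a set $X\subseteq C$, define
$$L_i^\lambda(X)=d(X)+\lambda\, r_i(X)=\lambda B_i+\sum_{c\in X}s(c)\,(\rho(c)-\lambda).$$
Intuitively, this is the disutility that $i$ would have if the rest of her budget were filled with work of density $\lambda$. We will use two immediate facts. First, if $X\subseteq Y$ and all chores in $Y$ have density at least $\lambda$, then
$$\lambda B_i\le L_i^\lambda(X)\le L_i^\lambda(Y).\tag{1}$$
Second, for all rates $\lambda,\lambda'$,
$$L_i^\lambda(X)-L_i^{\lambda'}(X)=(\lambda-\lambda')\,r_i(X).\tag{2}$$

We store each agent's bundle $A_i$ as a stack. Let $A_i^-$ be this stack without its top chore, with $\emptyset^-=\emptyset$. We call $L_i^\lambda(A_i)$ the *load* of $i$ and $L_i^\lambda(A_i^-)$ her *base* at rate $\lambda$.

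We also maintain a partition of $[n]$ into intervals, called *teams*. We write $i\preceq j$ if the team of $i$ equals or precedes the team of $j$.

**Definition 3 (Balanced state).** The stacks and teams are *balanced at rate $\lambda$* if every stack fits its owner's budget, every stacked chore has density at least $\lambda$, and
$$L_i^\lambda(A_i^-)\le L_j^\lambda(A_j)\qquad\text{whenever } i\preceq j.\tag{3}$$

At rate $0$, condition (3) gives EF1 for the pairs $i\preceq j$. At rate $\rho(c)$, inserting $c$ at the bottom of a stack changes no load and no base. This suggests lowering the rate through the densities and inserting each chore when its density is reached.

---

**Algorithm 1: Computes a maximal EF1 allocation**

1. Let $A_1,\dots,A_{n+1}$ be empty, and let each agent form her own team.
2. **For** $t=1,\dots,m$ (*round $t$*):
   - **If** some agent $i$ has $r_i(A_i)\ge s(c_t)$, take the smallest such $i$ and insert $c_t$ at the bottom of $A_i$. **Otherwise**, add $c_t$ to $A_{n+1}$.
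   - Call Rebalance$(\lambda_{t+1})$.
3. **Return** $(A_1,\dots,A_{n+1})$.

---

**Algorithm 2: Rebalance$(\lambda')$**

1. Let $T_1,\dots,T_h$ be the teams at the start of the call, in order, and let $U_q=T_1\cup\dots\cup T_q$. These sets stay fixed during the call.
2. **For** $q=1,\dots,h$ (*phase $q$*), **repeat**:
   - Choose $i\in U_q$ maximizing $L_i^{\lambda'}(A_i^-)$ and $j\in T_q$ minimizing $L_j^{\lambda'}(A_j)$.
   - **If** $L_i^{\lambda'}(A_i^-)\le L_j^{\lambda'}(A_j)$, end the phase.
   - **Otherwise**, move the top chore of $A_i$ to the top of $A_j$. Merge the current teams of $i$ and $j$ and all teams between them.

---

In a move, we call $i$ the *giver* and $j$ the *taker*.

In Example 1, agent 1 first receives $c_1$ and $c_2$. At rate $2$, her base is $21$ and the load of agent 2 is $20$, so $c_1$ moves to agent 2. Agent 2 then receives $c_3$ and $c_4$. At rate $0$, her base is $16$ and the load of agent 1 is $15$, so $c_1$ moves back. The output is $(\{c_1,c_2\},\{c_3,c_4\},\emptyset)$.

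Note that Rebalance never checks a budget. The reason is that, by (2), a load falls at a speed equal to the slack. If the load of $j$ has dropped below the base of $i$, then $j$ has more slack than $i$ would have without her top chore. That chore therefore fits into the slack of $j$. We now make this precise for a whole sequence of moves.

### 3.1 Lowering the Rate

Throughout this subsection, Rebalance$(\lambda')$ is called on stacks $A_1^0,\dots,A_n^0$ and teams that are balanced at a rate $\lambda\ge\lambda'\ge0$. The words "load" and "base" refer to the rate $\lambda'$. Phases before phase $q$ only involve agents in $U_{q-1}$ (with $U_0=\emptyset$). So when phase $q$ begins, $T_q$ is still a team and its stacks are untouched.

**Lemma 1.** *The following hold in every phase $q$.*

*(i) Every giver has a nonempty stack. Let $\alpha_x$ be the taker's load and $\beta_x$ the giver's base just before the $x$-th move of the phase. After $z\ge1$ moves,*
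$$\alpha_1\le\dots\le\alpha_z<\beta_z\le\dots\le\beta_1,\tag{4}$$
*all bases in $U_q$ are at most $\beta_z$, and all loads in $T_q$ are at least $\alpha_1$.*

*(ii) No agent both gives and takes during the phase, and the phase makes at most $m$ moves.*

*(iii) Suppose that a chore $g$ is moved to agent $j$, whose stack just before the move is $X$. Let $o$ be the agent with $g\in A_o^0$, and let $R$ be the set of chores strictly below $g$ in $A_o^0$. Then*
$$r_j(A_j^0)\ge r_j(X)>r_o(R)\ge s(g).$$
*In particular, every move respects the budgets.*

*Proof.* If $\lambda'=\lambda$, then (3) shows that no move is made. We therefore assume $\lambda>\lambda'$.

(i) Consider a move in which the giver has a nonempty stack and base $\beta$, and the taker has load $\alpha<\beta$. The two agents are distinct, since by (1) an agent's base is at most her load. After the move, the giver has load $\beta$ and base at most $\beta$. The taker has base $\alpha$ and load at least $\alpha$. Hence the largest base in $U_q$ does not increase, and the smallest load in $T_q$ does not decrease.

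It remains to rule out a giver with an empty stack. For $i\in U_q$ and $j\in T_q$, we have $i\preceq j$ at the start of the call. Using $d(A_j^0)\ge0$, then (3), and then (1), we obtain
$$L_j^{\lambda'}(A_j^0)\ge\frac{\lambda'}{\lambda}L_j^\lambda(A_j^0)\ge\frac{\lambda'}{\lambda}L_i^\lambda\big((A_i^0)^-\big)\ge\lambda'B_i.$$
By induction on the moves, all loads in $T_q$ remain at least $\lambda'B_i$. If the stack of $i$ is empty, her base equals $\lambda'B_i$, so she is not asked to give.

(ii) Suppose that an agent plays both roles. Among the moves involving her, take two consecutive ones, $x<y$, in which her roles differ. If she gives first, then $\alpha_y=\beta_x$. If she takes first, then $\beta_y=\alpha_x$. Both contradict (4). Consequently, each chore moves at most once in the phase.

(iii) By (ii), agent $j$ has given nothing away during the call, so $A_j^0\subseteq X$. This gives the first inequality. The last one holds because $R\cup\{g\}\subseteq A_o^0$ fits into $B_o$.

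For the middle inequality, note that all moves so far have been within $U_q$, so $o\in U_q$. Hence $o\preceq j$ at the start of the call, and (1) and (3) give
$$L_o^\lambda(R)\le L_o^\lambda\big((A_o^0)^-\big)\le L_j^\lambda(A_j^0)\le L_j^\lambda(X).\tag{5}$$

Define the *height* of a chore held by an agent $i$ as $L_i^{\lambda'}(Y)$, where $Y$ is the set of chores strictly below it. The $x$-th move of a phase lowers the height of the moved chore from $\beta_x$ to $\alpha_x$, and changes no other height. The height of $g$ was $L_o^{\lambda'}(R)$ at the start of the call, and it is $L_j^{\lambda'}(X)$ after the present move. Thus
$$L_o^{\lambda'}(R)>L_j^{\lambda'}(X).\tag{6}$$
Subtracting (6) from (5) and applying (2), we get $(\lambda-\lambda')\,r_o(R)<(\lambda-\lambda')\,r_j(X)$, as required. $\square$

Next, we describe the state at the end of the call.

**Lemma 2.** *Let $A_1,\dots,A_n$ be the stacks after the call.*

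*(i) The new state is balanced at rate $\lambda'$.*

*(ii) If $K$ is a new team and $T$ is the last old team contained in $K$, then*
$$\min_{j\in K}L_j^{\lambda'}(A_j)\ge\min_{j\in T}L_j^{\lambda'}(A_j^0).$$

*(iii) Every new team $K$ satisfies $\max_{j\in K}r_j(A_j)\le\max_{j\in K}r_j(A_j^0)$.*

*Proof.* The budgets are respected by Lemma 1(iii), and all stacked chores have density at least $\lambda\ge\lambda'$. To prove (i) and (ii), we show by induction on $q$ that, after phase $q$, condition (3) holds at rate $\lambda'$ within $U_q$, and (ii) holds for the current teams inside $U_q$. For $q=0$ there is nothing to prove.

Let $K$ be the team containing $T_q$ after phase $q$. The agents in $U_q\setminus K$ precede $K$, and the phase changed neither their stacks nor their teams. The induction hypothesis therefore gives (ii) for their teams, and (3) whenever $j\in U_q\setminus K$. The stopping rule gives (3) whenever $j\in T_q$. If the phase made no move, then $K=T_q$ and we are done.

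Suppose that it made $z\ge1$ moves. We claim that every $j\in K\setminus T_q$ ends the phase with load at least $\beta_z$. Such an agent does not take in this phase, so there are two cases.

**Case 1: $j$ gives in this phase.** If her last move is the $x$-th, her final load is $\beta_x\ge\beta_z$.

**Case 2: $j$ does not give in this phase.** Her load is unchanged. Since she was merged into $K$, some giver $i$ of this phase satisfied $i\preceq j$ at the start of the phase. In particular, $i\in U_{q-1}$. If the first move of $i$ in the phase is the $x$-th, her base at the start of the phase was $\beta_x$. By the induction hypothesis, the load of $j$ is at least $\beta_x\ge\beta_z$.

By Lemma 1(i), all bases in $U_q$ end at most $\beta_z$, so the claim gives (3) for $j\in K\setminus T_q$. The claim and Lemma 1(i) also show that every load in $K$ is at least $\alpha_1=\min_{j\in T_q}L_j^{\lambda'}(A_j^0)$. This gives (ii) for $K$ and completes the induction.

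Finally, we prove (iii). Let $K$ be a team at the end of the call, and let $o\in K$. If no chore of $A_o^0$ is moved, then $r_o(A_o)\le r_o(A_o^0)$. Otherwise, let $g$ be the lowest chore of $A_o^0$ that is moved, let $R$ be the set of chores below it, and let $j$ be its first taker. Then $R\subseteq A_o$ and $j\in K$, and Lemma 1(iii) gives $r_o(A_o)\le r_o(R)<r_j(A_j^0)$. $\square$

### 3.2 Running Time and Correctness

The initial state of Algorithm 1 is balanced at rate $\lambda_1$, because the budgets are sorted. Inserting $c_t$ preserves balance at rate $\lambda_t$. By Lemma 2(i) and induction, the state at the start of round $t$ is balanced at rate $\lambda_t$, and the final state is balanced at rate $0$. Thus both lemmas apply to every call.

We first bound the running time.

**Theorem 1.** *Algorithm 1 can be implemented with $\mathcal O(nm^2\log(n+1))$ arithmetic operations, and it runs in strongly polynomial time.*

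*Proof.* There are $m$ calls to Rebalance. Each has at most $n$ phases, and hence at most $nm$ moves by Lemma 1(ii). We maintain the size and disutility of every stack, and keep the bases in $U_q$ and the loads in $T_q$ in heaps. Building the heaps costs $\mathcal O(n\log(n+1))$ operations per call, and a move costs $\mathcal O(\log(n+1))$. Sorting, inserting chores and performing the at most $n-1$ merges of adjacent teams also fit within the stated bound.

Every number used is a density, a sum or difference of input numbers, or a value $L_i^{\lambda_t}(X)$. All of these have polynomial encoding length. $\square$

Balance at rate $0$ says nothing about the envy of the housekeeper, or of a later team towards an earlier one. The next lemma handles both.

**Lemma 3.** *Consider the output of Algorithm 1. Let $G$ be a final team and $j\in G$. If a chore $c$ belongs to the housekeeper or to an agent in a later team, then*
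$$r_j(A_j)<s(c)\qquad\text{and}\qquad d(A_j)\ge\rho(c)\,\big(B_j-s(c)\big).$$

*Proof.* Let $c=c_t$. Every move takes place within a final team, and the housekeeper's chores never move. So in round $t$, chore $c$ was given to the housekeeper or to an agent after $G$. By the insertion rule, at that moment
$$r_i(A_i)<s(c)\qquad\text{for all } i\in G.\tag{7}$$
The set $G$ is a union of teams at all times, and insertions do not increase slack. By Lemma 2(iii), inequality (7) therefore holds before and after every call to Rebalance from round $t$ onwards. This proves the first assertion.

For $\tau=t,\dots,m+1$, let
$$\mu_\tau=\min\{L_i^{\lambda_\tau}(A_i): i\in G,\ j\preceq i\},$$
where the stacks and teams are those at the start of round $\tau$, or the final ones if $\tau=m+1$. By (3) and (1), we have $\mu_t\ge\lambda_tB_j$. We claim that
$$\mu_{\tau+1}\ge\mu_\tau-(\lambda_\tau-\lambda_{\tau+1})\,s(c)\qquad\text{for } t\le\tau\le m.\tag{8}$$

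Take $i\in G$ with $j\preceq i$ after round $\tau$. Let $K\subseteq G$ be her team at that time, and let $T$ be the last team from the start of the round that is contained in $K$. The set $T$ contains the largest index in $K$, which is at least $j$. Hence, at the start of the round, $j\preceq i'$ for every $i'\in T$. Every member of $T$ thus had load at least $\mu_\tau$ at rate $\lambda_\tau$, and inserting $c_\tau$ did not change these loads.

By (2) and (7), when Rebalance is called, every member of $T$ has load at least $\mu_\tau-(\lambda_\tau-\lambda_{\tau+1})s(c)$ at rate $\lambda_{\tau+1}$. By Lemma 2(ii), the same bound holds for $i$ after the call. This proves (8).

Summing (8) over $\tau$ and using $\lambda_{m+1}=0$, we conclude that
$$d(A_j)\ge\mu_{m+1}\ge\mu_t-\lambda_t\,s(c)\ge\rho(c)\,\big(B_j-s(c)\big).\qquad\square$$

We can now prove our main result.

**Theorem 2.** *For any number of agents with arbitrary budgets, and chores with objective additive sizes and disutilities, Algorithm 1 returns a maximal EF1 allocation.*

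*Proof.* The output is feasible because the final state is balanced. It is maximal by the first assertion of Lemma 3. To prove EF1, fix $i\in[n+1]$, $j\in[n]$ and a nonempty $S\subseteq A_i$ with $s(S)\le B_j$.

**Case 1: $i\in[n]$ and $i\preceq j$.** Let $c$ be the top chore of $A_i$ if it lies in $S$, and any chore of $S$ otherwise. Then $S\setminus\{c\}\subseteq A_i^-$. By (3) at rate $0$,
$$d(S\setminus\{c\})\le d(A_i^-)\le d(A_j).$$

**Case 2: $i$ is the housekeeper, or is in a later team than $j$.** Let $c$ be a densest chore of $S$. By Lemma 3,
$$d(S\setminus\{c\})\le\rho(c)\,s(S\setminus\{c\})\le\rho(c)\,\big(B_j-s(c)\big)\le d(A_j).\qquad\square$$

## 4 Bounding the Housekeeper's Bundle

We return to our opening question. Write $B=\sum_{i\in[n]}B_i$ for the total budget and $\sigma=\max_{c\in C}s(c)$ for the largest size.

### 4.1 Number of Chores

We first consider agents who, taken together, have enough time. We do not assume that the chores can actually be packed into their budgets.

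**Theorem 3.** *Let $\kappa\in\{0,\dots,n-1\}$. If $s(C)+\kappa\sigma\le B$, then Algorithm 1 gives at most $n-1-\kappa$ chores to the housekeeper. In particular, if $s(C)+(n-1)\sigma\le B$, there is an EF1 allocation in which the agents do all the chores.*

*Proof.* Suppose that $A_{n+1}\neq\emptyset$, and let $a$ be the smallest size of a chore in it. By maximality, every agent has slack less than $a$. Therefore
$$(|A_{n+1}|+\kappa)\,a\le s(A_{n+1})+\kappa\sigma\le s(A_{n+1})+B-s(C)=\sum_{j\in[n]}r_j(A_j)<na.\qquad\square$$

### 4.2 The Housekeeper's Bill

If the agents lack time, the housekeeper may receive many chores regardless of fairness. We then compare her bill with the smallest possible one.

A *tariff* is an additive price function of the form $p(c)=s(c)\,\varphi(\rho(c))$, where $\varphi$ is nonnegative and nondecreasing. That is, the hourly wage may rise with the unpleasantness of the work. Both $p=s$ and $p=d$ are tariffs.

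**Theorem 4.** *Let $\mathcal A$ be the output of Algorithm 1. There is a set $F\subseteq A_{n+1}$ with $|F|\le n$ such that, for every tariff $p$ and every feasible allocation $\mathcal A'$,*
$$p(A_{n+1}\setminus F)\le p(A'_{n+1}).$$

*Proof.* If $|A_{n+1}|\le n$, take $F=A_{n+1}$. Otherwise, let $F$ consist of the first $n$ chores given to the housekeeper. Let $c_t$ be the last of them, and let $P=\{c_1,\dots,c_t\}$.

By Lemma 2(iii), the largest slack never increases from one round to the next. Hence, at the start of round $t$, every agent's slack is smaller than the size of every chore in $F$. At that moment the agents hold exactly $P\setminus F$. Summing their slacks gives $B-s(P\setminus F)<s(F)$, that is, $s(P)>B$.

Let $D=C\setminus A'_{n+1}$. Since $s(D)\le B<s(P)$, we have $s(D\setminus P)<s(P\setminus D)$. As $P$ is a prefix of the density order,
$$p(D\setminus P)\le\varphi(\lambda_t)\,s(D\setminus P)\le\varphi(\lambda_t)\,s(P\setminus D)\le p(P\setminus D).$$
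Thus $p(D)\le p(P)$. Finally, $A_{n+1}\setminus F\subseteq C\setminus P$, so
$$p(A_{n+1}\setminus F)\le p(C\setminus P)\le p(C\setminus D)=p(A'_{n+1}).\qquad\square$$

### 4.3 Lower Bounds

The last two theorems are tight, even with identical budgets and a weaker fairness requirement.

**Theorem 5.** *Let $n\ge2$ and $k\ge1$. There are instances with identical budgets of each of the following kinds.*

*(i) For any $\kappa\in\{0,\dots,n-1\}$: we have $s(C)+\kappa\sigma\le B$ and the agents can feasibly do all the chores, but every EF$k$ allocation gives at least $n-1-\kappa$ chores to the housekeeper.*

*(ii) For any $\varepsilon\in(0,1)$: we have $s(C)+(n-1-\varepsilon)\sigma=B$, but every EF$k$ allocation uses the housekeeper.*

*(iii) In every EF$k$ allocation, the housekeeper's bundle, after deleting any $n-1$ chores, is still larger in size than her bundle in some feasible allocation.*

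*Proof.* Let all budgets be $1$, and let $\varepsilon\in(0,1)$. Take $z$ long chores, each of size $1$ and disutility $1/2$. Add $nk+1$ short chores, each of size $\varepsilon/(nk+1)$ and disutility $1$.

Suppose that an agent $j$ receives a long chore. She then has nothing else, so one of the other $n$ bundles (counting the housekeeper's) contains $k+1$ short chores. These fit into $B_j$, and deleting at most $k$ of them leaves disutility at least $1>d(A_j)$. Hence every EF$k$ allocation gives all $z$ long chores to the housekeeper.

For (i), take $z=n-1-\kappa$. Then $s(C)+\kappa\sigma\le n-1+\varepsilon\le B$. One agent can do all the short chores while the others do at most one long chore each.

For (ii), take $z=1$.

For (iii), take $z=n$. Giving one long chore to each agent leaves size $\varepsilon$ to the housekeeper. In an EF$k$ allocation, a long chore remains in her bundle after any $n-1$ deletions. $\square$

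Thus, in these worst cases, weakening EF1 saves nothing. Strengthening it to EFX, on the other hand, can be very expensive.

**Theorem 6.** *For all $n\ge2$ and $q\ge1$, there is an instance with identical budgets and $nq$ unit-size chores in which the agents can feasibly do all the chores, but every EFX allocation gives at least $(n-1)(q-1)$ chores to the housekeeper.*

*Proof.* Let every budget be $q$, and let the disutilities be $2^1,2^2,\dots,2^{nq}$. In an EFX allocation, let $j$ be an agent of minimum disutility, and suppose that another agent $i$ has at least two chores.

The chore of highest disutility in $A_i\cup A_j$ outweighs all the others in this set together. Since $d(A_i)\ge d(A_j)$, it belongs to $A_i$, and its disutility exceeds $d(A_j)$. As $s(A_i)\le q=B_j$, deleting a different chore from $A_i$ shows that EFX fails.

Hence the agents hold at most $q+n-1$ chores, and the housekeeper holds at least $nq-(q+n-1)=(n-1)(q-1)$. $\square$

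## 5 Conclusion

For chores with objective additive sizes and disutilities, EF1 never forces the agents to pay for a chore that fits into someone's remaining time. A maximal EF1 allocation can be found in strongly polynomial time. It leaves at most $n-1$ chores to the housekeeper when the total budget covers the total size, and under every tariff its bill is within $n$ chores of the optimum. These bounds are tight, and they have no analogue for EFX.

Several questions remain. With agent-specific sizes, the bound on the number of chores fails, but we do not know whether maximal EF1 allocations still exist. We also leave open the case of two budgeted resources, which lies between Theorem 2 and the three-resource example in Section 2.2. Finally, it would be interesting to know whether Theorem 2 extends to goods with common sizes and subjective valuations.

## References

1. Ayer, M., Brunk, H.D., Ewing, G.M., Reid, W.T., Silverman, E.: An empirical distribution function for sampling with incomplete information. Annals of Mathematical Statistics 26 (1955)
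2. Barman, S., Khan, A., Shyam, S., Sreenivas, K.V.N.: Finding fair allocations under budget constraints. In: AAAI (2023). arXiv:2208.08168
3. Barman, S., Khan, A., Shyam, S., Sreenivas, K.V.N.: Guaranteeing envy-freeness under generalized assignment constraints. In: EC (2023). arXiv:2305.01339
4. Biswas, A., Barman, S.: Fair division under cardinality constraints. In: IJCAI (2018)
5. Chaudhury, B.R., Kavitha, T., Mehlhorn, K., Sgouritsa, A.: A little charity guarantees almost envy-freeness. SIAM Journal on Computing 50 (2021)
6. Dantzig, G.B.: Discrete-variable extremum problems. Operations Research 5 (1957)
7. Elkind, E., Igarashi, A., Teh, N.: Fair division of chores with budget constraints. arXiv:2410.23979 (2024)
8. Equbal, S., Gurjar, R., Igarashi, A., Kumar, Y., Manurangsi, P., Nath, S., Saxena, R., Vaish, R., Yoneda, H.: Fair allocation under conflict constraints. arXiv:2605.09930 (2026)
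9. Finn, G., Horowitz, E.: A linear time approximation algorithm for multiprocessor scheduling. BIT 19 (1979)
10. Gan, J., Li, B., Wu, X.: Approximately envy-free budget-feasible allocation. arXiv:2106.14446 (2021)
11. Hu, T., Mei, L., Zhang, G.: Computing EF1 allocations under budget constraints in polynomial time. arXiv:2611.12740 (2026)
12. Hummel, H., Hetland, M.L.: Fair allocation of conflicting items. Autonomous Agents and Multi-Agent Systems 36 (2022)
13. Lim, E., Teh, N.: Computing feasible EF1 allocations under generalized assignment constraints. arXiv:2611.34488 (2026)
14. Wu, X., Li, B., Gan, J.: Budget-feasible maximum Nash social welfare allocation is almost envy-free. In: IJCAI (2021). arXiv:2012.03766
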